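# Stationarity-Aware Parent Recovery in Time Series via Smallest Separating Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a stationary time series, a set that separates a target variable from one earlier variable can reveal all parents of the target. Gao et al. [2026] proved this for minimal separating sets containing the target's predecessor. They assumed no hidden confounders, no contemporaneous effects, and a lag-1 autoregressive edge in every series. We show that a separating set of smallest size in the time window between the two variables needs none of these three assumptions. If the target has self-lag $k$, at most $k+1$ explicit shifts of each member cover every parent whose series has a self-lag, and no shift can be omitted. For sets that are only minimal under inclusion, we determine exactly which shifts work under a local condition on the target, which strictly extends the earlier theorem. Without that condition, the required shift can grow quadratically with the size of the set, and we find the sharp leading constant $1/4$.

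## 1 INTRODUCTION

Constraint-based causal discovery removes an edge when it finds a set that makes the two endpoints conditionally independent. In a stationary time series, such a set carries further information. Gao et al. [2026, Theorem 2.7] showed that if $\mathbf M$ is a minimal separating set for $X_s$ and $Y_t$, with $s<t$ and $Y_{t-1}\in\mathbf M$, then

$$\mathbf{PA}(Y_t)\subseteq \mathbf M\cup\mathbf M_{+1}. \tag{1}$$

Here $\mathbf{PA}(Y_t)$ is the parent set, and $\mathbf M_{+j}$ is $\mathbf M$ moved $j$ steps forward in time.

Their theorem excludes hidden confounders and contemporaneous effects, and it requires a lag-1 self-edge in every series. Their Appendix H leaves hidden confounders to future work. It also explains that the argument breaks down when series have different self-lags, such as 1 and 3.

Our starting point is that a separating set which fails to locate a parent can be slid forward in time and still separate. Members that slide onto or past the target drop out. A separating set of smallest size cannot lose a member, so it must locate the parents.

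Our contributions are as follows.

1. **Smallest separating sets.** We construct a parent superset in the presence of hidden series, contemporaneous edges and unequal self-lags (Theorem 2.6). The set need not contain the target's predecessor. For the self-lags 1 and 3 above, the shifts $0$ and $3$ replace those in (1). The list of shifts is optimal (Proposition 4.1).
2. **Minimal sets with a clean anchor.** Under a local condition that always holds in the setting of (1), we characterize all valid finite sets of shifts (Theorem 2.8). Inclusion (1) is a special case.
3. **Minimal sets in general.** For a minimal set of size $m$ in the window, we bound the shift by about $m^2/4$ periods (Theorem 2.9), and the constant is sharp (Proposition 4.3). The same construction shows that the common-lag extension suggested by Gao et al. [2026, Appendix H, Scenario 1] needs a further hypothesis.

### 1.1 Related Work

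The closest work is Gao et al. [2026], and our Lemma 2.4 abstracts the mechanism of their Lemma 2.6. Paths with a collider at the target's predecessor appear earlier in Mastakouri et al. [2021], who also observe that a hidden parent with memory prevents separation of the target from the past. Fesanghary [2026] builds on their tests for series with lag-1 dynamics. Both works prescribe their conditioning sets. PCMCI [Runge et al., 2019] and its extensions to contemporaneous effects and hidden confounders [Runge, 2020, Gerhardus and Runge, 2020] eliminate candidate edges individually.

We use the reduction of d-separation to vertex separation of Lauritzen et al. [1990]. Acid and de Campos [1996] and Tian et al. [1998] applied it to find smallest and minimal separators in a known graph. Bilmes and Bartels [2003] search for small separators between past and future in a known dynamic model.

Translating parts of a periodic graph is a standard technique [Gerhardus et al., 2023, Jahn et al., 2025]. The layers in our proof of Theorem 2.9 are a form of retiming [Leiserson and Saxe, 1991]. We know of no earlier extension of (1) to the settings treated here.

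## 2 STATIONARITY-AWARE FRAMEWORK: SMALLEST SEPARATING SETS

Section 2.1 fixes notation, Section 2.2 lists the assumptions, and Section 2.3 states the guarantees.

### 2.1 Preliminaries

There are $n$ series indexed by time in $\mathbb Z$, and each is either observed or hidden. The letters $X,Y,Z$ may denote the same series. For a variable $v$, write $v_{+j}$ for its shift by $j$ steps. Write $\mathbf{An}(v)$ for its ancestors, including $v$, and $\mathbf{Fa}(v)=\{v\}\cup\mathbf{PA}(v)$ for its *family*.

**Definition 2.1** (Stationary Graph). A stationary graph is a DAG on these variables that is invariant under time shifts and whose edges have lags between $0$ and some finite $\tau_{\max}$. An integer $b\ge1$ is a *self-lag* of $Z$ if $Z_{u-b}\to Z_u$. For $k\ge1$, a variable $v$ is *$k$-recurrent* if $v_{-k}\in\mathbf{An}(v)$.

If $v$ is $k$-recurrent, then $\mathbf{An}(v)$ is closed under the shift by $-k$. Hence $v$ is also $L$-recurrent for every positive multiple $L$ of $k$.

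Throughout, $X_s$ and $Y_t$ are observed and $s<t$.

**Definition 2.2** (Separators). A *separator* is a finite set of observed variables, not containing $X_s$ or $Y_t$, that d-separates them. It is *minimal* if no proper subset is a separator. The *window* consists of the observed variables other than $Y_t$ with times in $(s,t]$. A *window separator* is a separator contained in the window. It is *smallest* if no window separator has fewer members.

Every smallest window separator is minimal. Let $\mathbf A=\mathbf{An}(X_s)\cup\mathbf{An}(Y_t)$.

**Definition 2.3** (Anchor). A separator *has anchor* $Y_{t-k}$, where $k\geq1$, if it contains $Y_{t-k}$. The anchor is *clean* if its set of children in $\mathbf A$ is $\{Y_t\}$.

The *moral graph* $\mathcal H$ has vertex set $\mathbf A$. It joins two vertices when both belong to $\mathbf{Fa}(w)$ for some $w\in\mathbf A$.

In a finite DAG, $\mathbf M$ d-separates two vertices exactly when it separates them in the moral graph on the ancestors of those vertices and of $\mathbf M$ [Lauritzen et al., 1990]. This extends to our graphs, because a connection of either kind is witnessed within a finite time interval. That moral graph contains $\mathcal H$, and it equals $\mathcal H$ when $\mathbf M\subseteq\mathbf A$. Thus a subset of $\mathbf A$ d-separates $X_s$ and $Y_t$ exactly when it separates them in $\mathcal H$. Moreover, $\mathbf M\cap\mathbf A$ is a separator whenever $\mathbf M$ is, so every minimal separator lies in $\mathbf A$.

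For a separator $\mathbf M\subseteq\mathbf A$, let $\mathbf C_X$ and $\mathbf C_Y$ be the components of $X_s$ and $Y_t$ in $\mathcal H-\mathbf M$. We use four elementary facts.

- **F1.** No family $\mathbf{Fa}(w)$ with $w\in\mathbf A$ meets both $\mathbf C_X$ and $\mathbf C_Y$, since it is a clique.
- **F2.** The neighbors of $Y_t$ in $\mathcal H$ are its parents, since it has no child in $\mathbf A$.
- **F3.** If $\mathbf M$ is minimal, each member has a neighbor in $\mathbf C_X$. Otherwise that member could be removed.
- **F4.** If $\mathbf M$ lies in the window, it avoids $\mathbf{An}(X_s)$, so $\mathbf{An}(X_s)\subseteq\mathbf C_X$. If it also has anchor $Y_{t-k}$, then $Y_{t-k}\in\mathbf{An}(Y_t)$, so $Y_t$ is $k$-recurrent.

### 2.2 Assumptions

We assume a stationary graph in which d-separation among observed variables coincides with conditional independence. In the numbering of Gao et al. [2026], we retain **A2** (Markov), **A3** (faithfulness), **A4** (temporal priority) and **A6** (stationarity). We drop **A1** (causal sufficiency), **A5** (no contemporaneous effects) and **A7** (self-lag 1 in every series). All proofs and examples concern d-separation.

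Theorems 2.6 and 2.9 require $X_s$ to be $k$-recurrent. This is automatic under **A7**. It also holds whenever we choose $X=Y$ and $k$ is a self-lag of $Y$.

### 2.3 Theoretical Guarantees

We give short sketches here and complete proofs in Appendix A.

Lemma 2.4 locates the parents once an earlier family of the target series lies on the side of $X_s$.

**Lemma 2.4** (Crossing). *Let $\mathbf M\subseteq\mathbf A$ be a separator. Suppose that $Y_{t-L}\in\mathbf A$ and that $\mathbf{Fa}(Y_{t-L})$ meets $\mathbf C_X$. Then, for each $Z_u\in\mathbf{PA}(Y_t)$, every path in $\mathcal H$ from $Z_{u-L}$ to $Z_u$ meets $\mathbf M$.*

Lemma 2.5 covers the opposite case.

**Lemma 2.5** (Sliding). *Let $\mathbf M\subseteq\mathbf A$ be a window separator, and let $X_s$ and $Y_t$ be $L$-recurrent. If $\mathbf{Fa}(Y_{t-L})$ does not meet $\mathbf C_X$, then $(\mathbf M_{+L}\cap\mathbf A)\setminus\{Y_t\}$ is a window separator.*

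Theorem 2.6, our main result, combines the two.

**Theorem 2.6** (Parent Superset from a Smallest Separator). *Let $X_s$ be $k$-recurrent and let $\mathbf M$ be a smallest window separator.*

*(a) If $Y_{t-k}\in\mathbf M$, then every parent $Z_u$ of $Y_t$ whose series has a self-lag $b$ satisfies*

$$Z_u\in \mathbf M\cup\mathbf M_{+b}\cup\mathbf M_{+2b}\cup\dots\cup\mathbf M_{+\operatorname{lcm}(k,b)}. \tag{2}$$

*(b) If $k$ is a self-lag of $Y$ and $\mathbf M\neq\emptyset$, then $Y_{t-\ell}\in\mathbf M$ for some positive multiple $\ell$ of $k$. For the least such $\ell$, the set $\mathbf M_{+(\ell-k)}$ is a smallest window separator with anchor $Y_{t-k}$, so (a) applies to it.*

*Proof sketch.* Sliding by $\operatorname{lcm}(k,b)$ would remove the anchor and give a smaller separator, so Lemma 2.4 must apply. A set without the anchor slides by $k$ until it acquires it. □

The union in (2) has at most $k+1$ terms, however large $b$ is. Suppose, for instance, that all series have self-lag 1. Then every nonempty smallest window separator contains a variable of $Y$. If $Y_{t-\ell}$ is the latest one, then

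$$\mathbf{PA}(Y_t)\subseteq\mathbf M_{+(\ell-1)}\cup\mathbf M_{+\ell}.$$

We now turn to separators that are only minimal.

**Definition 2.7** (Self-Lag Graph). For a finite set $S$ of positive integers, let $\Lambda$ be the set of nonnegative integer combinations of $k$ and the members of $S$. The graph $\Gamma(S,k)$ on $\Lambda$ is the union of the cliques $\{p\}\cup(p+S)$ for $p\in\Lambda$.

Theorem 2.8 places no window or recurrence condition on the separator.

**Theorem 2.8** (Exact Shifts for a Clean Anchor). *Fix $k$, $S$ and a finite set $J\subset\mathbb Z$. The following are equivalent.*

*(i) $J$ contains all vertices of some path from $0$ to $k$ in $\Gamma(S,k)$.*

*(ii) In every stationary graph, for every minimal separator $\mathbf M$ with clean anchor $Y_{t-k}$, each parent of $Y_t$ whose series has self-lag set $S$ lies in $\bigcup_{j\in J}\mathbf M_{+j}$.*

*Such a set $J$ exists if and only if $S\ne\emptyset$ and $\gcd S$ divides $k$.*

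*Proof sketch.* A clean anchor can reach $\mathbf C_X$ only through its own family, so Lemma 2.4 applies. A graph with three series gives the converse. □

Without contemporaneous edges, an anchor $Y_{t-1}$ of a minimal separator is always clean. Indeed, it has a child in $\mathbf A$, and $Y_t$ is the only vertex of $\mathbf A$ at time $t$ or later. Taking $k=1$, $1\in S$ and $J=\{0,1\}$ therefore gives (1), now with hidden series allowed. A parent series with self-lags $\{2,3\}$ is covered by $J=\{0,1,3\}$.

With contemporaneous edges, the anchor is still clean if $s<t-k$ and the edge $Y_{t-k}\to Y_t$ is the only directed path between these two variables.

Theorem 2.9 allows anchors that are not clean.

**Theorem 2.9** (Quadratic Shift Bound). *Let $X_s$ be $k$-recurrent, and let $\mathbf M$ be a minimal window separator of size $m$ with anchor $Y_{t-k}$. Let $Z_u$ be a parent of $Y_t$ whose series has a self-lag $b$. Then $Z_u\in\mathbf M_{+j}$ for some multiple $j$ of $b$ with*

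$$0\le j\le \operatorname{lcm}(k,b)\left(\left\lfloor \frac{(m+1)^2}{4}\right\rfloor+1\right).$$

*Proof sketch.* Split $\mathbf{An}(Y_t)$ into connected periodic layers, and let $c$ be the largest jump of an edge between layers. A delay of $r>c$ periods forces $\mathbf M$ to meet at least $c+r/c-1$ layers. □

**Comparison with Gao et al.** The table lists the guarantees for anchored separators. None of the shift bounds depends on $n$ or $\tau_{\max}$.

| Result | Separator | Needs A1, A5, A7 | Shifts |
|---|---|---|---|
| Gao et al. | minimal, $k=1$ | yes | $0,1$ |
| Theorem 2.8 | minimal, clean anchor | no | any path from $0$ to $k$ in $\Gamma(S,k)$ |
| Theorem 2.6 | smallest, in the window | no | $0,b,\dots,\operatorname{lcm}(k,b)$ |
| Theorem 2.9 | minimal, in the window | no | up to about $\operatorname{lcm}(k,b)\,m^2/4$ |

## 3 SMALLEST-SEPARATOR-BASED DISCOVERY

Theorem 2.6 leads to a procedure with the two-stage form of Runge et al. [2019] and Gao et al. [2026].

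**Algorithm 1.** The input is a target $Y_t$, a bound $\tau_{\rm ub}\ge\tau_{\max}$, and one self-lag $b_Z$ for each observed series $Z$. Put $k=b_Y$. Choose $s$ so that $t-s$ is a multiple of $k$ larger than $\tau_{\rm ub}$.

**Stage 1:** Test subsets of the window in order of increasing size until some set $\mathbf M$ separates $Y_s$ and $Y_t$. If none does, report a hidden parent. Otherwise take $\ell$ from Theorem 2.6(b), and let $\mathbf P$ be the part of the window contained in

$$\{Z_{h+\ell-k+j}: Z_h\in\mathbf M,\ j=0,b_Z,\dots,\operatorname{lcm}(k,b_Z)\}.$$

**Stage 2:** Return each $v\in\mathbf P$ earlier than $t$ that no subset of $\mathbf P\setminus\{v\}$ separates from $Y_t$.

**Theorem 3.1** (Recovery of Lagged Parents). *Suppose every series, observed or hidden, has a self-lag. With an independence oracle, Algorithm 1 reports a hidden parent exactly when $Y_t$ has one. Otherwise $\mathbf{PA}(Y_t)\subseteq\mathbf P$ and $|\mathbf P|\le(k+1)|\mathbf{PA}(Y_t)|$, and Stage 2 returns exactly the parents earlier than $t$.*

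**Practical Considerations.** It is enough to know that every series has some self-lag at most $\beta$. Choose $s<t-\tau_{\rm ub}$ with $Y_s$ and $Y_t$ marginally dependent; among any $\beta$ consecutive values of $s$, one works. Let $Y_{t-\ell_0}$ be the latest variable of $Y$ in $\mathbf M$. Then $\ell_0\le\ell$, and $\ell-k<\ell_0$ because $\mathbf M_{+(\ell-k)}$ lies in the window. By Theorem 2.6, the sets $\mathbf M_{+j}$ with $\ell_0-\beta\le j<\ell_0+\beta^2$ cover all parents.

## 4 EXAMPLES AND LOWER BOUNDS

All series in these examples are observed. The constructions are in Appendix B.

Proposition 4.1 shows that no rule based on the separator and the self-lags alone can omit a shift from (2).

**Proposition 4.1** (Every Shift Is Needed). *Fix $k$ and $b$. Put $L=\operatorname{lcm}(k,b)$ and $\mathbf M=\{Y_{t-k},Z_{t-L-1}\}$. For each $j\in\{0,b,\dots,L\}$ there is a graph on two series $Y,Z$, with self-lags $k,b$, in which $\mathbf M$ is a smallest window separator for $Y_{t-3L}$ and $Y_t$, and $Z_{t-L-1+j}$ is a parent of $Y_t$.*

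**Proposition 4.2** (The Hypotheses Are Needed). *Already for $k=1$, a parent can lie outside every shift of $\mathbf M$ if Theorem 2.6(a) omits any one of the following: the restriction to the window, the recurrence of $X_s$, or the self-lag of the parent's series.*

Proposition 4.3 shows that "smallest" cannot be weakened to "minimal", and that the constant $1/4$ in Theorem 2.9 is sharp.

**Proposition 4.3** (Quadratic Shifts Occur). *For every $k\ge1$ there are graphs on five series, in which $Y$ and $Z$ have self-lag $k$, with a parent $Z_u$ of $Y_t$ and a minimal window separator $\mathbf M$ for $Y_s$ and $Y_t$ with anchor $Y_{t-k}$, of each of the following kinds.*

*(a) For any given $m\ge5$: $|\mathbf M|\le m$, and $Z_u\notin\mathbf M_{+j}$ for all $j<k\lfloor(m-2)^2/4\rfloor$.*

*(b) For any given $\alpha\ge1$: every series has smallest self-lag $k$, $|\mathbf M|\le8\alpha+6$, and $Z_u\notin\mathbf M_{+j}$ for all $j<4\alpha^2k$.*

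*For $k\ge2$, these graphs have no contemporaneous edges.*

With $k=1$, part (b) shows that **A5** cannot simply be deleted from the hypotheses of (1). With $k\ge2$, it shows that a common smallest self-lag $k$ does not force $Z_u$ or $Z_{u-k}$ into every minimal separator containing $Y_{t-k}$. This is the property suggested by Gao et al. [2026, Appendix H, Scenario 1]. It does hold under the hypotheses of Theorem 2.6(a) or with a clean anchor.

## 5 CONCLUSION

One smallest window separator locates all autoregressive parents of a target, even with hidden series, contemporaneous effects and unequal self-lags. A separator that is only minimal does so with fixed shifts when its anchor is clean and the divisibility condition of Theorem 2.8 holds. In general, a minimal window separator can require a shift quadratic in its size. Appendix C discusses limitations.

# Appendix

## A Theoretical Guarantees

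**Proof of Lemma 2.4.** Suppose such a path avoids $\mathbf M$. Its endpoint $Z_u$ is adjacent to $Y_t$, so the whole path lies in $\mathbf C_Y$. By stationarity, $Z_{u-L}\in\mathbf{Fa}(Y_{t-L})$. This family then meets both components, contrary to F1. □

**Proof of Lemma 2.5.** The set $\mathbf M'=(\mathbf M_{+L}\cap\mathbf A)\setminus\{Y_t\}$ lies in the window, since no vertex of $\mathbf A$ is later than $t$. By recurrence, $\mathbf A$ is closed under the shift by $-L$. This shift maps families to families, so it maps paths of $\mathcal H$ to paths of $\mathcal H$.

Suppose a path in $\mathcal H$ from $X_s$ to $Y_t$ avoids $\mathbf M'$. Delete its last vertex. The remainder avoids $\mathbf M_{+L}$ and, by F2, ends at a parent of $Y_t$. Its shift by $-L$ avoids $\mathbf M$ and joins $X_{s-L}$ to a parent of $Y_{t-L}$.

By F4, $X_{s-L}\in\mathbf{An}(X_s)\subseteq\mathbf C_X$. Thus $\mathbf{Fa}(Y_{t-L})$ meets $\mathbf C_X$, a contradiction. □

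**Proof of Theorem 2.6.** The set $\mathbf M$ is minimal, so $\mathbf M\subseteq\mathbf A$.

(a) Put $L=\operatorname{lcm}(k,b)$. By F4, $Y_t$ is $k$-recurrent, so both $X_s$ and $Y_t$ are $L$-recurrent. The shifted anchor $Y_{t-k+L}$ either equals $Y_t$ or is later than $t$. Hence $(\mathbf M_{+L}\cap\mathbf A)\setminus\{Y_t\}$ has fewer members than $\mathbf M$ and is not a window separator. By Lemma 2.5, $\mathbf{Fa}(Y_{t-L})$ meets $\mathbf C_X$.

The path $Z_{u-L}\to Z_{u-L+b}\to\dots\to Z_u$ lies in $\mathbf A$. By Lemma 2.4 it meets $\mathbf M$, which is (2).

(b) The self-lag makes $Y_t$ $k$-recurrent. Suppose $Y_{t-k}\notin\mathbf M$. Then $Y_{t-k}\in\mathbf C_Y$, so its family does not meet $\mathbf C_X$ by F1. By Lemma 2.5, a subset of $\mathbf M_{+k}$ is a window separator. It has at least $|\mathbf M|$ members, so it equals $\mathbf M_{+k}$. Thus $\mathbf M_{+k}$ is again a smallest window separator.

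Repeat this step while the current set omits $Y_{t-k}$. A nonempty set cannot remain in the window under arbitrarily large shifts. So the process stops, at the least $i\ge0$ with $Y_{t-k}\in\mathbf M_{+ik}$. This gives $\ell=(i+1)k$. □

For the constructions below, let $\partial\mathbf C$ be the set of vertices outside $\mathbf C$ that have a neighbor in $\mathbf C$ in $\mathcal H$.

**Fact A.1.** *Suppose all series are observed. Let $\mathbf C\subseteq\mathbf A$ be finite, with $Y_t\in\mathbf C$ and $X_s\notin\mathbf C\cup\partial\mathbf C$. Then $\partial\mathbf C$ is a separator. If some path in $\mathcal H$ from $X_s$ to $Y_t$ meets $\partial\mathbf C$ only in $Y_{t-k}$, then $\partial\mathbf C$ contains a minimal separator with anchor $Y_{t-k}$.*

*Proof.* The set $\partial\mathbf C$ is finite, and every path leaving $\mathbf C$ meets it. Any minimal separator inside it must meet the given path. □

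**Proof of Theorem 2.8.** *(i) implies (ii).* A clean anchor belongs to just two families of vertices in $\mathbf A$, namely $\mathbf{Fa}(Y_{t-k})$ and $\mathbf{Fa}(Y_t)$. By F3, one of them meets $\mathbf C_X$. By F1, it is $\mathbf{Fa}(Y_{t-k})$.

Let $Z_u$ be a parent of $Y_t$ whose series has self-lag set $S$. Since $Y_{t-k}\to Y_t$, each $Z_{u-ik}$ with $i\ge0$ is an ancestor of $Y_t$. Hence so is each $Z_{u-p}$ with $p\in\Lambda$. The family of $Z_{u-p}$ contains $Z_{u-p-b}$ for all $b\in S$. Therefore $p\mapsto Z_{u-p}$ maps paths of $\Gamma(S,k)$ to paths of $\mathcal H$. Lemma 2.4 with $L=k$ gives $Z_{u-j}\in\mathbf M$ for some $j\in J$.

*(ii) implies (i).* Suppose (i) fails. Take three observed series $X,Y,Z$ with self-lag sets $\{1\}$, $\{k\}$ and $S$. Add the edges $X_{h-1}\to Y_h$ and $Z_{h-1}\to Y_h$ for all $h$. Put $u=t-1$ and $s=t-k-1$. The variables of $Z$ in $\mathbf A$ are the $Z_{u-p}$ with $p\in\Lambda$, and they induce a copy of $\Gamma(S,k)$ in $\mathcal H$.

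Let $J_0$ be the component of $0$ in the subgraph of $\Gamma(S,k)$ induced by $J\cap\Lambda$, with $J_0=\emptyset$ if $0\notin J$. Then $k\notin J_0$. Set

$$\mathbf C=\{Y_t\}\cup\{Z_{u-j}:j\in J_0\}.$$

By the choice of $J_0$, no $Z_{u-j}$ with $j\in J$ lies in $\partial\mathbf C$. The neighbors of $X_s$ outside its own series are $Y_{t-k}$, $Y_{t-2k}$ and $Z_{u-k}$, and none is in $\mathbf C$.

Apply Fact A.1 to the path $X_s,Y_{t-k},Y_t$. It gives a minimal separator inside $\partial\mathbf C$ with anchor $Y_{t-k}$, and this anchor is clean. So (ii) fails.

*Existence of $J$.* If $S=\emptyset$, then $\Gamma(S,k)$ has no edges. Otherwise its edges preserve residues modulo $\gcd S$, so divisibility is necessary. Conversely, if $\gcd S$ divides $k$, then $x=k+y$ for some nonnegative integer combinations $x,y$ of $S$. Both $0$ and $k$ are then connected to $x$. □

**Proof of Theorem 2.9.** Put $L=\operatorname{lcm}(k,b)$ and $\mathbf B=\mathbf{An}(Y_t)$. By F4 and the hypothesis, both $\mathbf B$ and $\mathbf{An}(X_s)$ are closed under the shift by $-L$.

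**Step 1: Layers.** Define the *depth* of $v\in\mathbf B$ by

$$d(v)=\max\{p\ge0: v_{+pL}\in\mathbf B\},$$

and let the *layer* $\mathbf D_p$ be the set of vertices of depth $p$. Since $d(v_{-L})=d(v)+1$, the layer $\mathbf D_p$ is the shift of $\mathbf D_0$ by $-pL$.

If $v\to w$ and $w\in\mathbf B$, then $d(v)\ge d(w)$ by stationarity. So a directed path from a vertex of $\mathbf D_0$ to $Y_t$ stays in $\mathbf D_0$. It follows that each $\mathbf D_p$ is connected in $\mathcal H$ and contains $Y_{t-pL}$.

The layer $\mathbf D_0$ has at most $nL$ vertices. Let $c$ be the largest depth of a parent of one of them. A directed path from $Y_{t-L}$ to $Y_t$ enters $\mathbf D_0$ from outside, so $c\ge1$. Shifting gives two properties:

- For every $p\ge0$, some edge joins $\mathbf D_{p+c}$ to $\mathbf D_p$.
- For every $w\in\mathbf B$, the depths within $\mathbf{Fa}(w)$ differ by at most $c$.

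Call a layer *cut* if it meets $\mathbf M$. At most $m$ layers are cut. Each uncut layer lies in a single component of $\mathcal H-\mathbf M$.

**Step 2: A sequence into the past.** By F3, there is a path from $v_0=Y_{t-k}$ to $X_s$ whose other vertices lie in $\mathbf C_X$. Follow it to its first vertex $v_q$ in $\mathbf{An}(X_s)$.

Each edge up to that point has an endpoint outside $\mathbf{An}(X_s)$. It therefore comes from a family $\mathbf{Fa}(w)$ with $w\notin\mathbf{An}(X_s)$, and so with $w\in\mathbf B$. Thus $v_0,\dots,v_q\in\mathbf B$, and consecutive depths differ by at most $c$.

For $i\ge q$, put $v_{i+1}=(v_i)_{-L}$. These vertices lie in $\mathbf B\cap\mathbf{An}(X_s)\subseteq\mathbf C_X$, and their depths increase by one at each step.

The whole sequence avoids $\mathbf C_Y$. Its depth starts at $a=d(Y_{t-k})\in\{0,1\}$, rises by at most $c$ per step, and takes every sufficiently large value. In particular, all sufficiently deep layers meet $\mathbf C_X$.

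**Step 3: Counting cut layers.** Let $r\ge1$, and suppose $Z_{u-j}\notin\mathbf M$ for all multiples $j$ of $b$ with $0\le j\le rL$. It suffices to show that $r\le(m+1)^2/4$.

These variables form a directed path into $Y_t$, so they lie in $\mathbf C_Y$. For $0\le p\le r$, the vertex $Y_{t-pL}$ is adjacent to $Z_{u-pL}$. Hence every layer with index in $I=\{a,\dots,a+r-1\}$ is either cut or contained in $\mathbf C_Y$.

For each $p\in I$, one of the layers $\mathbf D_p,\mathbf D_{p+c},\mathbf D_{p+2c},\dots$ is cut. Otherwise all of them would lie in $\mathbf C_Y$ by Step 1, contradicting Step 2.

If $r\le c$, the indices in $I$ are distinct modulo $c$. So $r\le m\le(m+1)^2/4$.

If $r>c$, the last $c$ indices of $I$ give $c$ distinct cut layers, each with index at least $a+r-c$. Among the first $r-c$ indices of $I$, the sequence of Step 2 visits $a$. It also visits some index in $(a+(i-1)c,\,a+ic]$ for each $i\ge1$ with $ic<r-c$. This makes $\lceil(r-c)/c\rceil$ further layers. None is contained in $\mathbf C_Y$, so all are cut. Therefore

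$$m\ge c+\frac rc-1\ge2\sqrt r-1,$$

as required. □

**Proof of Theorem 3.1.** Since $k$ divides $t-s$, there is a directed path from $Y_s$ to $Y_t$, so every separator is nonempty. If Stage 1 finds one, Theorem 2.6 places every parent in a shift of it. Then all parents are observed. They lie in the window because $t-s>\tau_{\max}$, and hence they lie in $\mathbf P$.

Conversely, if all parents are observed, then $\mathbf{PA}(Y_t)$ is a window separator by F2. Stage 1 then succeeds with $|\mathbf M|\le|\mathbf{PA}(Y_t)|$. Each member of $\mathbf M$ contributes at most $k+1$ variables to $\mathbf P$.

In Stage 2, no set separates a parent from $Y_t$. Every non-parent earlier than $t$ is separated from $Y_t$ by $\mathbf{PA}(Y_t)\subseteq\mathbf P$, again by F2. □

## B Constructions

**Proof of Proposition 4.1.** Put $u=t-L-1+j$ and $s=t-3L$. Besides the self-edges, include the edge $Z_u\to Y_t$ and all its shifts. Let

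$$\mathbf C=\{Y_t\}\cup\{Z_{u-i}:0\le i<j,\ b\mid i\}.$$

For $0<i<L$ with $b\mid i$, we have $k\nmid i$, so the child $Y_{t-i}$ of $Z_{u-i}$ is not in $\mathbf A$. Also $Z_{u+b}\notin\mathbf A$. Thus the only families meeting $\mathbf C$ are those of its own members, and $\partial\mathbf C=\{Y_{t-k},Z_{u-j}\}=\mathbf M$. By Fact A.1, this is a separator, and it lies in the window.

There are two internally disjoint paths from $Y_s$ to $Y_t$. One runs along $Y$, and the other runs along $Z_{u-3L},Z_{u-3L+b},\dots,Z_u$. So no smaller separator exists. □

**Proof of Proposition 4.2.** *The window.* Give five series $X,W,Y,Z,Z'$ self-lag 1. For all $h$, add $X_{h-1}\to W_h$ and $Y_h\to W_h$, and make $W_{h-1},Z_{h-1},Z'_{h-1}$ parents of $Y_h$. For $s=t-2$, the neighbors of $X_s$ in $\mathcal H$ form the separator

$$\mathbf M=\{Y_{t-1},W_{t-1},W_{t-2},X_{t-3}\}.$$

It has least size among all separators, because four paths from $X_s$ to $Y_t$ have the disjoint interiors

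$$(Y_{t-1}),\quad (W_{t-1}),\quad (W_{t-2},Z_{t-2},Z_{t-1}),\quad (X_{t-3},W_{t-3},Z'_{t-3},Z'_{t-2},Z'_{t-1}).$$

It contains no variable of the parent series $Z$.

*Recurrence.* In the same graph, delete the self-edges of $X$, change the lag from $X$ to $W$ to 2, and put $s=t-3$. The neighbors of $X_s$ now form the window separator $\{Y_{t-1},W_{t-1},W_{t-2}\}$. It is smallest by the first three paths, and it again misses $Z$.

*The self-lag.* Give $V$ and $Y$ self-lag 1, give $Z$ none, and add $V_{h-1}\to Z_h\to Y_{h+1}$ for all $h$. Take $X_s=Y_{t-3}$. The set $\partial\{Y_t,Z_{t-1}\}=\{Y_{t-1},V_{t-2}\}$ is a window separator that misses $Z$. It is smallest, because the path along $Y$ and the path with interior $Z_{t-4},V_{t-5},\dots,V_{t-2},Z_{t-1}$ are internally disjoint. □

**Proof of Proposition 4.3.** Fix $\alpha\ge1$ and $c\ge2$, and put $r=\alpha c$. Write

$$Y(p)=Y_{t-pk},\quad Z(p)=Z_{t-1-pk},\quad W(p)=W_{t-1-pk},\quad U(p)=U_{t-2-pk},\quad V(p)=V_{t-3-pk},$$

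and call $p$ the *index*. Take all time shifts of the edges

$$Y(1)\to Y(0),\qquad Z(1)\to Z(0)\to Y(0),\qquad Y(1)\to W(0),$$
$$V(c)\to V(0)\to U(0)\to W(0)\to Y(0).$$

The edge $Y(1)\to W(0)$ has lag $k-1$, and all other lags are positive. So the graph is acyclic, and it has no contemporaneous edges when $k\ge2$.

Let $Z_u=Z(0)$ and $Y_s=Y(N)$, where $N=r+3c$. Then $\mathbf A$ consists of the variables of index $p\ge0$. Put

$$\mathbf R=\{U(0)\}\cup\{V(ic):i\ge0\},$$

and let $\mathbf C$ be the set of vertices of $\mathbf A$ of index less than $r$ that lie outside $\mathbf R\cup\partial\mathbf R$.

No vertex of $\mathbf R$ lies in $\partial\mathbf C$. Hence a vertex of $\partial\mathbf C$ of index less than $r$ lies in $\partial\mathbf R$. A vertex of $\partial\mathbf C$ of index at least $r$ is a parent of a vertex of index less than $r$, since no parent has a smaller index than its child.

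(a) Here $\partial\mathbf R=\{Y(1),W(0)\}\cup\{U(ic):i\ge1\}$, so $Y_t\in\mathbf C$ and

$$\partial\mathbf C\subseteq\{Y(1),W(0),Y(r),Z(r)\}\cup\{U(ic):0<i<\alpha\}\cup\{V(p):r<p<r+c\}.$$

The right side lies in the window and has $\alpha+c+2$ members. The path

$$Y(N),W(N),U(N),V(N),V(N-c),\dots,V(0),U(0),Y(1),Y(0)$$

in $\mathcal H$ meets it only in $Y(1)$. By Fact A.1, there is a minimal window separator $\mathbf M\subseteq\partial\mathbf C$ with anchor $Y(1)=Y_{t-k}$.

The only variable of $Z$ that $\mathbf M$ can contain is $Z(r)$, so $Z_u\notin\mathbf M_{+j}$ for $j<rk$. Choose $\alpha=\lfloor(m-2)/2\rfloor$ and $c=\lceil(m-2)/2\rceil$. Then $|\mathbf M|\le m$ and $r=\lfloor(m-2)^2/4\rfloor$.

(b) Add self-lag $k$ to $U$, $V$ and $W$, and define $\mathbf C$ as before in the new graph. Now

$$\partial\mathbf R\subseteq\{Y(1),W(0),W(1)\}\cup\{U(p):p\equiv0,1 \bmod c\}\cup\{V(p):p\equiv\pm1\bmod c\}.$$

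So $Y_t\in\mathbf C$, and $\partial\mathbf C$ has at most $4\alpha+3$ members of index less than $r$. Its other members are among $Y(r),Z(r),W(r),U(r)$ and the $V(p)$ with $r<p<r+c$. Hence $\partial\mathbf C$ lies in the window and has at most $4\alpha+c+6$ members.

The same path meets $\partial\mathbf C$ only in $Y(1)$, and $Z(r)$ is again its only possible member from $Z$. Apply Fact A.1 with $c=4\alpha$, so that $r=4\alpha^2$. □

## C Limitations and Future Work

The guarantees assume an independence oracle, and we make no finite-sample or empirical claim. Algorithm 1 searches over subsets, so it widens the range of valid models without reducing the number of tests. Contemporaneous parents belong to the superset, but Stage 2 does not orient contemporaneous edges. Parents from series without a self-lag can be missed, as Proposition 4.2 shows.

For $k=b$, Theorem 2.9 and Proposition 4.3 determine the worst shift as $k\,(m^2/4+O(m))$. The exact lower-order term remains open.
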